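\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\stat}{stat}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathscr{S}}
\newcommand{\cN}{\mathscr{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Stationary action over initial momenta:\\ Van Vleck's formula beyond conjugate times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
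\maketitle

\begin{abstract}
\noindent
Stationarity of the action over trajectories is compared with stationarity over initial momenta, for smooth terminal costs and smooth potentials on $\R^n$ whose derivatives of order at least two are bounded. Beyond conjugate times, the second problem can have spurious stationary points. With Van Vleck's weight, these are shown to be negligible in the sense of stationary phase, for every initial position, almost every horizon, and almost every linear perturbation of the terminal cost. More precisely, Miller's integral over initial momenta, with any smooth compactly supported amplitude, then equals the sum over the true stationary trajectories up to $O(\hbar^{1/4-\eps})$, and these integrals determine the set-valued stationary value function. For almost every horizon, the same sum approximates the Schr\"odinger evolution of a compactly supported WKB state in $L^2$ up to $O(\hbar^{1/6-\eps})$. Nothing is assumed about the caustics, and both exponents are sharp. The linear perturbation cannot be omitted if $n\ge3$: for a certain convex central potential and one fixed test function, Van Vleck's approximation grows like $\hbar^{-(2n-5)/4}$ on an open set of times and positions.
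\end{abstract}

\section{Introduction}

Hamilton's principle can be posed as a control problem in which the velocity is the input and the action is the cost \cite{MD15}. While the horizon is short, the motion minimizes this cost. On longer horizons it is only a stationary point, and the value function becomes the set of all stationary values \cite{MD17}. Basco, Dower, McEneaney and Yegorov \cite{BDMY} proposed to find these values by varying only the initial momentum of a characteristic, a variable whose dimension does not grow with the horizon. They showed that the two problems have the same solutions if the momentum is also required to be stationary at all intermediate times. Some such requirement is needed. When the endpoints are conjugate, the reduced cost can be stationary although the trajectory misses its terminal condition. The question is whether the reduced problem, with these spurious points left in, still represents stationary action.

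The same question lies behind a basic formula of semiclassical mechanics. Oscillatory integrals detect stationary values in the way that Laplace integrals detect minima. The integral over initial momenta whose phase is the reduced cost, and whose weight is the square root of the Jacobian of the endpoint map, is Miller's initial value representation \cite{Mi70,Mi01} of the Van Vleck--Gutzwiller propagator \cite{VV,Gu}. Its customary justification applies stationary phase at the true trajectories only. The spurious points lie exactly where the weight vanishes and fails to be smooth, and they may be degenerate and infinite in number.

Van Vleck's formula has been justified as an operator for short times \cite{Fu}. It has also been justified pointwise away from caustics \cite{MF}, up to Ehrenfest times under suitable hypotheses \cite{Bl}. Likewise, the sum over stationary trajectories is known to describe WKB solutions away from caustics \cite{MF,SMM}. The approximations known to hold across caustics use a different formula, built on mixed coordinates \cite{MF,Du74} or on a complex phase \cite{LS,SR,Ro}. Defects that caustics cause in the original formula have been studied numerically \cite{La}, but there appears to be no general theorem that decides its validity in their presence.

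This paper proves three results for the unmodified formula, in finite dimensions and under the smoothness assumption \eqref{eq:ass} below.

\begin{enumerate}
\item For every initial position, almost every horizon, and almost every linear perturbation of the terminal cost, the spurious points in any bounded set of momenta contribute $O(\hbar^{1/4-\eps})$ in total (Theorem \ref{thm:main}). Some positive power of $\hbar$ is retained for all horizons outside a set of Hausdorff dimension zero. For such data, the stationary value function is exactly the set of frequencies, in $1/\hbar$, of the integrals over initial momenta (Corollary \ref{cor:value}).

\item For every terminal cost and almost every horizon, the sum over stationary trajectories approximates the Schr\"odinger evolution of a compactly supported WKB state in $L^2(\R^n)$, caustics included, with error $O(\hbar^{1/6-\eps})$ (Theorem \ref{thm:L2}).

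\item Both exponents are sharp. Moreover, if $n\ge3$, the first result fails without the linear perturbation for every nondegenerate central well with a nonzero quartic term: for a suitable amplitude, the spurious points contribute a term of order $\hbar^{-(2n-5)/4}$ on an open set of times and positions (Theorem \ref{thm:example}). For one such well, the Van Vleck propagator, with no cutoff, is unbounded in $L^2$ on a single test function as $\hbar\to0$.
\end{enumerate}

The positive results use no classification of singularities. Nearly conjugate momenta are rare at most horizons, because conjugate times are always crossed in the same direction. A counting argument of Yomdin \cite{Yo} and Plancherel's theorem convert this into a mean square bound. An o-minimality argument, adapted from Basu, Guo, Zhang and Zorin-Kranich \cite{BGZZ}, then shows that mean square decay in $1/\hbar$ implies pointwise decay.

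Section \ref{sec:prelim} fixes the setting. The two stationary problems are compared in Section \ref{sec:stat}, and related to the Schr\"odinger equation in Section \ref{sec:schr}. Section \ref{sec:example} treats central potentials. The lemmas are proved in the Appendix.

\section{Preliminaries and main assumptions}\label{sec:prelim}

The transpose and the least singular value of a matrix $A$ are written $A'$ and $\sigma(A)$. Lebesgue measure is written $|\cdot|$, and $\alpha$-dimensional Hausdorff measure $\cH^\alpha$. All asymptotic statements refer to $\lambda\doteq1/\hbar\to\infty$, and $O(\lambda^{-\infty})$ means $O(\lambda^{-N})$ for every $N$. Unless stated otherwise, constants may depend on all data that have been fixed, but not on $\lambda$ or on the scale $r$ used below.

It is assumed throughout that the potential and terminal cost satisfy
\begin{equation}\label{eq:ass}
V,\psi\in C^\infty(\R^n;\R),\qquad \sup_{\R^n}|\partial^\gamma V|<\infty\quad\text{for all }|\gamma|\ge2 .
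\end{equation}
The inertia matrix is the identity, as can be arranged by a linear change of variables, and the initial time is $0$. For $v\in\R^n$, let $\psi_v(y)\doteq\psi(y)-\ip vy$. Given a horizon $T>0$ and an initial position $x$, the cost of $u\in L^2([0,T];\R^n)$ is
\[
J^v_T(x,u)\doteq\int_0^T\tfrac12|u_s|^2-V(x_s)\,ds+\psi_v(x_T),\qquad x_s\doteq x+\int_0^su_t\,dt .
\]
If $\psi=0$, then $v$ prescribes the terminal velocity, as in \cite[Section 5]{BDMY}. With the sign convention of that paper, the characteristic with initial momentum $p$ solves
\begin{equation}\label{eq:char}
\dot{\bar x}_s=-\bar p_s,\qquad \dot{\bar p}_s=\nabla V(\bar x_s),\qquad (\bar x_0,\bar p_0)=(x,p).
\end{equation}
Its velocity is denoted by $u^p$, and the reduced cost is $\bar J^v_T(x,p)\doteq J^v_T(x,u^p)$. Writing $\stat$ for the set of values at stationary points, the two value functions of \cite{BDMY} are
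\[
\widetilde W^v_T(x)\doteq\stat_{u}J^v_T(x,u),\qquad \overline W^v_T(x)\doteq\stat_{p\in\R^n}\bar J^v_T(x,p).
\]

\section{Stationary action and stationary phase}\label{sec:stat}

\subsection{The two stationary problems}

Fix $T$ and $x$, and define
\[
X(p)\doteq\bar x_T,\qquad G(p)\doteq\nabla\psi(\bar x_T)-\bar p_T,\qquad B_s(p)\doteq-D_p\bar x_s .
\]
By the Euler--Lagrange equation and the transversality condition, the stationary points of $J^v_T(x,\cdot)$ are the velocities $u^p$ with $p$ in
\[
\cS\doteq\{p\in\R^n: G(p)=v\}.
\]
The first variation formula gives
\begin{equation}\label{eq:grad}
\nabla_p\bar J^v_T(x,p)=DX(p)'\,(G(p)-v),\qquad DX=-B_T ,
\end{equation}
cf.\ \cite[Section 4]{BDMY}. Hence $\widetilde W^v_T(x)\subset\overline W^v_T(x)$. A stationary point of $\bar J^v_T(x,\cdot)$ outside $\cS$ is called \emph{spurious}. At such a point, $\det B_T=0$.

Van Vleck's weight is
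\[
w(p)\doteq|\det B_T(p)|^{1/2}e^{-i\pi\nu(p)/2},\qquad \nu(p)\doteq\sum_{0<s<T}\dim\ker B_s(p).
\]
For an amplitude $a\in C_c^\infty(\R^n)$, the problems over $p$ and over $u$ are represented respectively by
\begin{align}
I_\lambda[a]&\doteq\Big(\frac{\lambda}{2\pi i}\Big)^{n/2}\int_{\R^n}a(p)\,w(p)\,e^{i\lambda\bar J^v_T(x,p)}\,dp,\label{eq:I}\\
S_\lambda[a]&\doteq\sum_{p\in\cS\cap\,\supp a}\frac{a(p)\,e^{-i\pi\mu(p)/2}}{|\det DG(p)|^{1/2}}\;e^{i\lambda J^v_T(x,u^p)}.\label{eq:S}
\end{align}
Here $i^{n/2}=e^{i\pi n/4}$, and $\mu(p)$ is the Morse index of $J^v_T(x,\cdot)$ at $u^p$. The sum is well defined and finite if $v$ is a regular value of $G$.

\begin{theorem}\label{thm:main}
Given $x\in\R^n$ and $\alpha\in(0,1]$, there is a set $\cN_\alpha\subset(0,\infty)$, independent of $\psi$ and with $\cH^\alpha(\cN_\alpha)=0$, such that the following holds for every horizon $T\notin\cN_\alpha$ and almost every $v\in\R^n$.
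\begin{enumerate}
\item[(i)] The point $v$ is a regular value of $G$, and distinct stationary points of $J^v_T(x,\cdot)$ have distinct costs.
\item[(ii)] For all $a\in C_c^\infty(\R^n)$ and $\eps>0$,
\[
I_\lambda[a]=S_\lambda[a]+O(\lambda^{-\alpha/4+\eps}).
\]
\end{enumerate}
In particular, the error is $O(\lambda^{-1/4+\eps})$ for almost every $T$ and almost every $v$.
\end{theorem}

\begin{corollary}\label{cor:value}
Given $x\in\R^n$, for every horizon $T$ outside a set of Hausdorff dimension zero and almost every $v$, the limit
\[
M(a,z)\doteq\lim_{L\to\infty}\frac1L\int_0^LI_\lambda[a]\,e^{-i\lambda z}\,d\lambda
\]
exists for all $a\in C_c^\infty(\R^n)$ and $z\in\R$, and
\[
\widetilde W^v_T(x)=\{z\in\R: M(a,z)\ne0\text{ for some }a\in C_c^\infty(\R^n)\}.
\]
\end{corollary}

\begin{proof}
The set $\bigcap_{k\ge1}\cN_{1/k}$ has dimension zero. For $T$ outside it and almost every $v$, the difference $I_\lambda[a]-S_\lambda[a]$ tends to zero. Hence $M(a,z)$ is the coefficient of $e^{i\lambda z}$ in \eqref{eq:S}. By (i), at most one term contributes to this coefficient.
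\end{proof}

\begin{remark}
Exceptional horizons do occur. For $V(x)=\frac12|x|^2$, $\psi=0$ and $T=\pi$, the weight vanishes identically, while $\cS=\{v\}$.\hfill$\square$
\end{remark}

\subsection{Estimates near conjugate points}

The proof of Theorem \ref{thm:main} rests on three lemmas, proved in Appendix \ref{app:A}.

\begin{definition}
A smooth map $F:\R^n\to\R^n$ is \emph{$\alpha$-regular on} a compact set $K$ if
\[
|\{q\in K:\sigma(DF(q))\le r\}|=O(r^\alpha)\qquad\text{as }r\to0 .
\]
It is \emph{$\alpha$-regular} if this holds for every compact $K$.
\end{definition}

For use in Section \ref{sec:schr}, let $Y_s(y)$ denote the solution of $\ddot Y_s=-\nabla V(Y_s)$ with $Y_0=y$ and $\dot Y_0=\nabla\psi_v(y)$.

\begin{lemma}\label{lem:horizons}
The index $\nu$ is locally constant on $\{\det B_T\neq0\}$, and $w^2=\det B_T$. Moreover, given $x,v\in\R^n$ and $\alpha\in(0,1]$, the maps $X$ and $Y_T$ are $\alpha$-regular for $\cH^\alpha$-almost every $T>0$.
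\end{lemma}

\begin{lemma}\label{lem:L2}
Let $F$ be $\alpha$-regular on $K$, and define
\[
k_r(y)\doteq\sum\big\{|\det DF(q)|^{-1/2}:\ q\in K,\ F(q)=y,\ 0<\sigma(DF(q))\le r\big\},
\]
with one term for each such $q$. For every $\eps\in(0,\alpha/2)$ there is a $C$ such that $\|k_r\|_{L^2(\R^n)}\le Cr^{\alpha/2-\eps}$ for all $r>0$.
\end{lemma}

\begin{lemma}\label{lem:spikes}
Let $a\in C_c^\infty(\R^n)$ and $\phi,\Delta\in C^\infty(\R^n;\R)$, and let $\theta$ be a bounded function that is locally constant on $\{\Delta\ne0\}$. Define $R(\lambda)\doteq\int a\,\theta\,|\Delta|^{1/2}e^{i\lambda\phi}\,dp$. For all $\eps,N>0$ there is a $C$ such that
\[
|R(\lambda)|^2\le C\lambda^{\eps-1}\int_{\lambda/2}^{2\lambda}|R(\xi)|^2\,d\xi+C\lambda^{-N}\qquad\text{for all }\lambda\ge1 .
\]
\end{lemma}

Cutoffs at scale $r$ are also needed. Let $\varsigma\ge0$ be Lipschitz near a compact set $K$, and let $r\in(0,1]$. Mollifying the indicator of $\{\varsigma\le2r\}$ at a small multiple of the scale $r$ gives a smooth function $\beta_r$ such that, near $K$,
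\begin{equation}\label{eq:cutoff}
0\le\beta_r\le1,\qquad\beta_r=1\text{ on }\{\varsigma\le r\},\qquad\beta_r=0\text{ on }\{\varsigma\ge3r\},\qquad|\partial^\gamma\beta_r|\le C_\gamma r^{-|\gamma|}.
\end{equation}

\subsection{Equivalence of the two problems}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\cN_\alpha$ be the set of horizons for which $X$ is not $\alpha$-regular. It is $\cH^\alpha$-null by Lemma \ref{lem:horizons}. Fix $T\notin\cN_\alpha$, and write $\Phi\doteq\bar J^0_T(x,\cdot)$, so that the phase in \eqref{eq:I} is $\phi\doteq\Phi-\ip vX$.

\smallskip\noindent
\emph{Step 1: nondegeneracy.} By Sard's theorem, almost every $v$ is a regular value of $G$. The set $\{\det B_T=0\}$ is null by $\alpha$-regularity, and so is its image under $G$. Hence, for almost every $v$,
\begin{equation}\label{eq:nondeg}
DG(p)\text{ and }B_T(p)\text{ are invertible for all }p\in\cS .
\end{equation}
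Cover $\{\det DG\ne0\}$ by countably many open sets on which $G$ has a smooth inverse $v\mapsto p_j(v)$. By \eqref{eq:grad}, the function $z_j(v)\doteq\bar J^v_T(x,p_j(v))$ has gradient $-X(p_j(v))$. The gradients of $z_j$ and $z_k$ agree at almost every point of $\{z_j=z_k\}$. At such a point, $p_j$ and $p_k$ have the same image under both $X$ and $G$. Their characteristics then have the same terminal state, so that $p_j=p_k$. This proves (i).

\smallskip\noindent
\emph{Step 2: a mean square bound.} Fix $K\doteq[-L,L]^n$ with $L\in\N$, and a rational $\delta\in(0,\alpha/2)$. Put $r\doteq\lambda^{-1/2+\delta}$, and take $\beta_r$ from \eqref{eq:cutoff} with $\varsigma=\sigma(B_T)$. For bounded measurable $c$, let
\[
E_\lambda[c](v)\doteq\Big(\frac{\lambda}{2\pi i}\Big)^{n/2}\int_Kc\,\beta_r\,w\,e^{i\lambda(\Phi-\ip vX)}\,dp .
\]
By the area formula for $X$, the integral equals $\int k(y)\,e^{-i\lambda\ip vy}\,dy$, where $k$ is integrable, is independent of $v$, and satisfies $|k|\le\|c\|_\infty k_{3r}$. Plancherel's theorem and Lemma \ref{lem:L2} give
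\begin{equation}\label{eq:plancherel}
\|E_\lambda[c]\|_{L^2(dv)}=\|k\|_{L^2}\le C\|c\|_\infty\,r^{\alpha/2-\delta}\le C\|c\|_\infty\,\lambda^{-\alpha/4+\delta}.
\end{equation}
In order to treat all amplitudes at once, let $e_m(p)\doteq e^{i\pi\ip mp/L}$ and
\[
E^*_\lambda(v)\doteq\Big(\sum_{m\in\Z^n}(1+|m|)^{-n-1}\,|E_\lambda[e_m](v)|^2\Big)^{1/2}.
\]
If $a$ is smooth and supported in the interior of $K$, its Fourier series and the Cauchy--Schwarz inequality give $|E_\lambda[a]|\le C_aE^*_\lambda$. By \eqref{eq:plancherel} and Tonelli's theorem,
\begin{equation}\label{eq:good}
\int_1^\infty\lambda^{\alpha/2-3\delta}\,E^*_\lambda(v)^2\,\frac{d\lambda}{\lambda}<\infty
\end{equation}
for almost every $v$. From now on, fix a $v$ that satisfies \eqref{eq:nondeg}, and satisfies \eqref{eq:good} for all of the countably many pairs $(L,\delta)$.

\smallskip\noindent
\emph{Step 3: the true stationary points.} Given $a$, the set $\cS\cap\supp a$ is finite. Write $a=a_0+a_1$, where $\supp a_1$ does not meet $\cS$, and $a_0$ is supported in small balls around the points of $\cS\cap\supp a$. On these balls $w$ is smooth, and the only critical points of $\phi$ are the centres. By \eqref{eq:grad}, the Hessian at a centre $p$ is $DX'\,DG$, which is invertible. Let $\iota(p)$ be its index. By stationary phase \cite[Theorem 7.7.5]{Ho}, $p$ contributes
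\[
a(p)\,|\det DG(p)|^{-1/2}\,e^{-i\pi(\nu(p)+\iota(p))/2}\,e^{i\lambda\phi(p)}+O(\lambda^{-1})
\]
to $I_\lambda[a_0]$. As $B_T(p)$ is invertible, every variation of the trajectory that vanishes at time $0$ is uniquely the sum of a variation that also vanishes at time $T$ and a Jacobi field $s\mapsto B_sh$. These two spaces are orthogonal for the second variation. The index on the first is $\nu(p)$, by the Morse index theorem \cite{Du76}. On the second, the second variation is the Hessian of $\phi$. Hence $\mu=\nu+\iota$, and $I_\lambda[a_0]=S_\lambda[a]+O(\lambda^{-1})$.

\smallskip\noindent
\emph{Step 4: the remainder.} Choose $K$ with $\supp a_1$ in its interior. The difference $I_\lambda[a_1]-E_\lambda[a_1]$ has amplitude $A\doteq a_1(1-\beta_r)w$, on whose support $\sigma(B_T)\ge r$. There, $w$ is locally a constant multiple of $|\det B_T|^{1/2}$, and $\partial\log|\det B_T|=\operatorname{tr}(B_T^{-1}\partial B_T)$. It follows that $|\partial^\gamma A|\le C_\gamma r^{-|\gamma|}$. Since $|G-v|$ is bounded below on $\supp a_1$, \eqref{eq:grad} gives $|\nabla\phi|\ge r/C$ on $\supp A$. The derivatives of order $j$ of $\nabla\phi/|\nabla\phi|^2$ are therefore $O(r^{-1-j})$. Each integration by parts along this vector field gains a factor $(\lambda r^2)^{-1}=\lambda^{-2\delta}$, so that
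\begin{equation}\label{eq:IE}
I_\lambda[a_1]=E_\lambda[a_1]+O(\lambda^{-\infty}).
\end{equation}
Together with \eqref{eq:good}, this gives
\[
\frac1\lambda\int_{\lambda/2}^{2\lambda}|I_\xi[a_1]|^2\,d\xi=O(\lambda^{-\alpha/2+3\delta}).
\]
By Lemma \ref{lem:horizons}, Lemma \ref{lem:spikes} applies with $\Delta=\det B_T$ and $\theta=e^{-i\pi\nu/2}$. It yields $|I_\lambda[a_1]|^2=O(\lambda^{-\alpha/2+4\delta})$. As $\delta$ can be taken arbitrarily small, (ii) follows.
\end{proof}

\section{The Schr\"odinger equation and stationary trajectories}\label{sec:schr}

Given $v\in\R^n$ and $b\in C_c^\infty(\R^n)$, let $U_\lambda$ be the $L^2$ solution of
\begin{equation}\label{eq:schr}
\frac i\lambda\,\frac{\partial U_\lambda}{\partial T}=-\frac1{2\lambda^2}\sum_{j=1}^n\frac{\partial^2U_\lambda}{\partial x_j^2}+VU_\lambda,\qquad U_\lambda(0,\cdot)=b\,e^{i\lambda\psi_v}.
\end{equation}
The Van Vleck--Gutzwiller approximation of its propagator is the kernel
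\begin{equation}\label{eq:VV}
\mathcal K_\lambda(T,x,y)\doteq\Big(\frac{\lambda}{2\pi i}\Big)^{n/2}\sum_{X(p)=y}\frac{e^{-i\pi\nu(p)/2}}{|\det B_T(p)|^{1/2}}\,\exp\Big(i\lambda\int_0^T\tfrac12|\bar p_s|^2-V(\bar x_s)\,ds\Big).
\end{equation}
By the area formula, applying this kernel to $b\,e^{i\lambda\psi_v}$ gives $I_\lambda[b\circ X]$, provided that $b\circ X$ has compact support. This is Miller's change of variables. In general, a momentum cutoff $\chi\in C_c^\infty(\R^n)$ is inserted in \eqref{eq:VV}, and the result is $I_\lambda[\chi\cdot(b\circ X)]$.

The stationary trajectories from $x$ are the curves $s\mapsto Y_{T-s}(y)$ with $Y_T(y)=x$. Along such a curve, the Wronskian of the matrix Jacobi fields $DY_{T-s}(y)$ and $D_p\bar x_s$ is constant. Evaluating it at $s=0$ and $s=T$ gives $DG(p)=-DY_T(y)'$. Thus $v$ is a regular value of $G$ if and only if $x$ is a regular value of $Y_T$. In that case, the sum \eqref{eq:S} with $a=b\circ X$ is the finite sum
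\[
\Sigma_\lambda(T,x)\doteq\sum_{Y_T(y)=x}\frac{b(y)\,e^{-i\pi\mu/2}}{|\det DY_T(y)|^{1/2}}\,e^{i\lambda J},
\]
in which $J\in\widetilde W^v_T(x)$ and $\mu$ are the cost and Morse index of the trajectory ending at $y$. By Sard's theorem, $\Sigma_\lambda(T,\cdot)$ is defined almost everywhere.

The following facts are the content of Maslov's solution of \eqref{eq:schr} by the canonical operator \cite[\S12]{MF}; see also \cite{Du74}. Only the values of $V$ near the trajectories issuing from $\supp b$ enter that construction, the remainder being estimated by Duhamel's formula.
\begin{enumerate}
\item[(M1)] If $x$ is a regular value of $Y_T$, then $U_\lambda(T,x)=\Sigma_\lambda(T,x)+O(\lambda^{-1})$.

\item[(M2)] Up to $O(\lambda^{-1})$ in $L^2(\R^n)$, $U_\lambda(T,\cdot)$ is a finite sum of terms of the form
\begin{equation}\label{eq:chart}
\Big(\frac\lambda{2\pi}\Big)^{k/2}\int_{\R^k}c(\hat x,\eta)\,e^{i\lambda(\ip{\check x}\eta+f(\hat x,\eta))}\,d\eta ,
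\end{equation}
where $x=(\hat x,\check x)\in\R^{n-k}\times\R^k$ after a permutation of coordinates, and $c,f\in C_c^\infty(\R^n)$ are independent of $\lambda$, with $f$ real. Near $\supp c$, the map $\Pi(\hat x,\eta)\doteq(\hat x,-\nabla_\eta f)$ is the composition of $Y_T$ with a diffeomorphism. At regular values of $Y_T$, the leading stationary phase terms of the integrals \eqref{eq:chart} add up to $\Sigma_\lambda(T,x)$.
\end{enumerate}

Theorem \ref{thm:main} and (M1) immediately justify the initial value representation.

\begin{corollary}
Let $x,\alpha,T,v$ be such that the conclusions of Theorem \ref{thm:main} hold. Let $b,\chi\in C_c^\infty(\R^n)$, with $\chi=1$ at the finitely many $p\in\cS$ for which $X(p)\in\supp b$. Then, for every $\eps>0$,
\[
I_\lambda[\chi\cdot(b\circ X)]=U_\lambda(T,x)+O(\lambda^{-\alpha/4+\eps}).
\]
\end{corollary}

The error in (M1) is not uniform near caustics, where $\Sigma_\lambda$ is in general unbounded and the number of its terms need not be bounded. The next result holds across them, and needs no perturbation of the terminal cost.

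\begin{theorem}\label{thm:L2}
Given any $v\in\R^n$ and $\alpha\in(0,1]$, for $\cH^\alpha$-almost every $T>0$, all $b\in C_c^\infty(\R^n)$, and all $\eps>0$,
\[
\|U_\lambda(T,\cdot)-\Sigma_\lambda(T,\cdot)\|_{L^2(\R^n)}=O(\lambda^{-\alpha/6+\eps}).
\]
\end{theorem}

The proof uses a form of stationary phase that tracks the least singular value of the Hessian; for related estimates, see \cite{Bl}. It is proved in Appendix \ref{app:B}.

\begin{lemma}\label{lem:phase}
Let $\delta>0$, $\lambda\ge1$ and $r\in(0,1]$ satisfy $\lambda r^3\ge\lambda^\delta$. Let $\phi\in C^\infty(\R^k;\R)$ satisfy $|\partial^\gamma\phi|\le C_\gamma$ for $|\gamma|\ge2$. Let $c\in C_c^\infty(\R^k)$ satisfy $|\partial^\gamma c|\le C_\gamma r^{-|\gamma|}$ for all $\gamma$, and suppose that $|\eta|\le C_0$ and $\sigma(\nabla^2\phi(\eta))\ge r$ for $\eta\in\supp c$. Then
\[
\Big|\Big(\frac\lambda{2\pi}\Big)^{k/2}\!\int c\,e^{i\lambda\phi}\,d\eta-\!\!\sum_{\substack{\eta\in\supp c\\ \nabla\phi(\eta)=0}}\!\!\frac{c\,e^{i\lambda\phi+i\pi\sgn(\nabla^2\phi)/4}}{|\det\nabla^2\phi|^{1/2}}\Big|
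\le\frac C{\lambda r^3}\sum\nolimits^*|\det\nabla^2\phi|^{-1/2}+O(\lambda^{-\infty}),
\]
where $\sum^*$ runs over the nondegenerate critical points within distance $r$ of $\supp c$. The constants depend only on $k$, $\delta$ and the $C_\gamma$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:L2}]
By Lemma \ref{lem:horizons}, it may be assumed that $Y_T$ is $\alpha$-regular. By (M2), it suffices to compare one integral \eqref{eq:chart}, with $k\ge1$, with the sum of its leading stationary phase terms. Outside a large ball, that sum vanishes and the integral is $O((\lambda|x|)^{-N})$ for every $N$, by integration by parts. So only $x$ in a fixed ball need be considered.

Let $K$ be a small compact neighbourhood of $\supp c$. Then $\Pi$ is $\alpha$-regular on $K$; let $k_r$ be the corresponding functions of Lemma \ref{lem:L2}. As $D\Pi$ is block triangular, $|\det D\Pi|=|\det\nabla^2_\eta f|$, and $\sigma(D\Pi)$ is comparable on $K$ with $\varsigma\doteq\sigma(\nabla^2_\eta f)$.

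Fix a small $\delta>0$, and a constant $r_*\in(0,1]$ such that $K$ contains the closed $r_*$-neighbourhood of $\supp c$. Put $r_j\doteq2^j\lambda^{-1/3+\delta}$, and let $l$ be the last index with $r_l\le r_*$. Using \eqref{eq:cutoff}, write
\[
c=c\,\beta_{r_0}+\sum_{j=0}^lc_j,\qquad c_j\doteq c\,(\beta_{r_{j+1}}-\beta_{r_j})\ \ (j<l),\qquad c_l\doteq c\,(1-\beta_{r_l}).
\]
For the amplitude $c\,\beta_{r_0}$, the integral has $L^2$ norm $\|c\,\beta_{r_0}\|_{L^2}=O(r_0^{\alpha/2})$, by Plancherel's theorem. The sum of its leading terms is bounded by $Ck_{Cr_0}$, whose norm is $O(r_0^{\alpha/2-\delta})$.

On $\supp c_j$, one has $r_j\le\varsigma\le Cr_j$. Lemma \ref{lem:phase}, applied for each fixed $x$, bounds the error for $c_j$ by $C(\lambda r_j^3)^{-1}k_{Cr_j}(x)+O(\lambda^{-\infty})$. As $l=O(\log\lambda)$, the total error in $L^2$ is at most
\[
Cr_0^{\alpha/2-\delta}+C\sum_{j=0}^l(\lambda r_j^3)^{-1}r_j^{\alpha/2-\delta}+O(\lambda^{-\infty})=O(r_0^{\alpha/2-\delta})=O(\lambda^{-\alpha/6+\delta}).\qedhere
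\]
\end{proof}

\begin{remark}
The exponent $1/6$ cannot be increased. Take $n=1$, $V=0$, $v=0$, $\psi(y)=y^3/3$, any $T>0$, and $b$ with $b(-1/(2T))\ne0$. Then $Y_T(y)=y+Ty^2$, so that $\Sigma_\lambda(T,x)=0$ for $x<x_c\doteq-1/(4T)$. The free propagator expresses $U_\lambda$ as an Airy type integral, whose phase has derivative $(y+\frac1{2T})^2-(x-x_c)/T$. Hence $|U_\lambda|\ge\lambda^{1/6}/C$ for $|x-x_c|\le\lambda^{-2/3}/C$ and large $\lambda$ \cite[Theorem 7.7.18]{Ho}. The $L^2$ error is thus at least a multiple of $\lambda^{-1/6}$. Taking products gives the same conclusion for every $n$.\hfill$\square$
\end{remark}

\section{An example: central potentials}\label{sec:example}

The smallest anharmonic correction to the isotropic mass--spring system already shows that, in Theorem \ref{thm:main}, the exponent $1/4$ cannot be increased and the exceptional set of $v$ cannot be removed.

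\begin{theorem}\label{thm:example}
Let $\psi=0$, and let $V$ be invariant under the orthogonal group, with $V(x)=\frac12|x|^2+c_4|x|^4+O(|x|^6)$ at the origin and $c_4\ne0$.
\begin{enumerate}
\item[(i)] For every $n\ge1$, there are $a\in C_c^\infty(\R^n)$ and a nonempty open set of $(T,x,v)$ on which $\cS\cap\supp a=\emptyset$ and $\lambda^{1/4}|I_\lambda[a]|$ has a positive limit.

\item[(ii)] For $n\ge3$ and $v=0$, there are $b,\chi\in C_c^\infty(\R^n)$ and a nonempty open set of $(T,x)$ on which $a\doteq\chi\cdot(b\circ X)$ satisfies $\cS\cap\supp a=\emptyset$, while $\lambda^{-(2n-5)/4}|I_\lambda[a]|$ converges locally uniformly to a positive function.

\item[(iii)] For $n\ge3$, there is a uniformly convex $V$ of this kind for which (ii) holds with $a=b\circ X$. Consequently, for all $T$ in an open interval, $\int\mathcal K_\lambda(T,\cdot,y)\,b(y)\,dy$ has $L^2$ norm of order $\lambda^{(2n-5)/4}$ on a fixed ball, whereas $\|U_\lambda(T,\cdot)\|_{L^2}=\|b\|_{L^2}$.
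\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: a limit near the half period.} Let $\kappa\doteq2/(9\pi)$. Rescaling positions, momenta and $v$ by a small factor $\ell$ replaces $V$ with $\ell^{-2}V(\ell\,\cdot)$, and $\lambda$ with $\ell^2\lambda$. With $\tau\doteq c_4\ell^2/\kappa$, it therefore suffices to treat, for small $\tau\ne0$, a family of invariant potentials
\begin{equation}\label{eq:family}
V(x)=\tfrac12|x|^2+\tau g_\tau(x),\qquad g_\tau\to g\text{ in }C^\infty_{\rm loc},\qquad g(x)=\kappa|x|^4\text{ for }|x|\le5 .
\end{equation}
Take $T=\pi-\tau$. Variation of constants in \eqref{eq:char} gives
\begin{equation}\label{eq:duhamel}
X(p)=x\cos T-p\sin T-\tau\int_0^T\sin(T-s)\,\nabla g_\tau(\bar x_s)\,ds .
\end{equation}
Hence, in $C^\infty_{\rm loc}$ as $\tau\to0$,
\[
G(p)\to p,\qquad\frac{X(p)+x}\tau\to\Xi(x,p)\doteq\nabla_ph(x,p)-p,\qquad h(x,p)\doteq\int_0^\pi g(x\cos s-p\sin s)\,ds .
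\]
For $|x|\le1$ and $|p|\le4$, direct integration gives
\[
h=\tfrac1{12}(|x|^4+|p|^4)+\tfrac1{18}|x|^2|p|^2+\tfrac19\ip xp^2 .
\]
Let $e_1$ be the first coordinate vector, and $x=x_\eta\doteq3\sqrt\eta\,e_1$ with $\eta\ge0$ small. Then, by \eqref{eq:grad},
\begin{equation}\label{eq:limit}
\begin{gathered}
\Xi=\big(\tfrac13|p|^2+\eta-1\big)p+2\eta\,p_1e_1,\\
\tau^{-1}\nabla_p\bar J^v_T\to D_p\Xi\,(p-v)=\nabla_p\big(F-\ip v\Xi\big),\qquad F\doteq\tfrac14(|p|^2+\eta-1)^2+\eta\,p_1^2 .
\end{gathered}
\end{equation}
In what follows, $\eta$ is fixed first, then $\tau$, and then a neighbourhood of the resulting data $(T,x,v)$. Each is taken sufficiently small in terms of the preceding ones.

\smallskip\noindent
\emph{Step 2: integration across the fold.} For $\eta=0$,
\[
\det D_p\Xi=(|p|^2-1)\big(\tfrac13|p|^2-1\big)^{n-1}.
\]
This vanishes simply on the unit sphere, where the kernel of $D_p\Xi$ is radial. The second radial derivative of $F-\ip v\Xi$ on that sphere is $2(1-\ip vp)$, which is at least $1$ if $|v|\le\frac12$.

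It follows that, in a fixed thin shell around the unit sphere, the zero set of $\det B_T$ is a hypersurface $\Gamma$ close to the sphere, on which $\det B_T$ vanishes simply. Along $\Gamma$, the kernel of $B_T$ is spanned by a nearly radial unit field $\mathsf k$. Use the coordinates $p=\omega+t\,\mathsf k(\omega)$, with $\omega\in\Gamma$. By \eqref{eq:grad}, $\partial_t\bar J^v_T$ vanishes identically on $\Gamma$, while $\tau^{-1}\partial_t^2\bar J^v_T>0$ in the shell. After a smooth change of the variable $t$,
\[
\bar J^v_T=\tau\,(f(\omega)+t^2),\qquad w\,dp=\theta_\pm\,|t|^{1/2}\,m(\omega,t)\,dt\,d\omega\quad\text{for }\pm t>0,
\]
where $m$ is smooth and positive, and $\theta_\pm$ are unimodular constants. (If $n=1$, only the component of the shell containing $1$ is used.) As $w^2=\det B_T$ changes sign, $\theta_+^2=-\theta_-^2$, and so $\theta_++\theta_-\ne0$.

For $c\in C_c^\infty(\R)$, Erd\'elyi's lemma \cite[\S\S2.8--2.9]{Er} gives
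\[
\int_0^\infty t^{1/2}c(t)\,e^{i\lambda\tau t^2}\,dt=C_\tau\,c(0)\,\lambda^{-3/4}+O(\lambda^{-5/4}),\qquad C_\tau\ne0,
\]
uniformly for $c$ in bounded subsets of $C_c^\infty(\R)$. Hence, for $a$ supported in the shell,
\begin{equation}\label{eq:fold}
I_\lambda[a]=\lambda^{n/2-3/4}\int_\Gamma c_\lambda(\omega)\,e^{i\lambda\tau f(\omega)}\,d\omega,
\end{equation}
where $c_\lambda$ converges in $C^\infty(\Gamma)$ to a nonzero constant times $a\,m|_\Gamma$.

\smallskip\noindent
\emph{Step 3: proof of (i).} Take $\eta=0$ and $v=e_1/2$. Let $a$ be supported near $e_1$, with $a(e_1)=1$. As $G$ is close to the identity, $\supp a$ does not meet $\cS$. Identify $\Gamma$ with the unit sphere by radial projection. By \eqref{eq:limit}, $f$ is then close to $\omega_1/3$, up to an additive constant. So $f$ has exactly one critical point in $\supp a$. This point is nondegenerate and close to $e_1$. Stationary phase in \eqref{eq:fold} contributes a factor $\lambda^{-(n-1)/2}$, which gives (i).

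\smallskip\noindent
\emph{Step 4: proof of (ii).} Let $\chi=1$ on $\{|p|\le3\}$, with support in $\{|p|\le4\}$. In the latter ball, $|\Xi(0,p)|=\frac23$ exactly when $|p|\in\{1,2\}$. Let $b_0\in C_c^\infty(\R^n)$ equal $1$ near the sphere of radius $\frac23$, with support sufficiently close to that sphere. Take $\eta>0$ small and
\[
b(y)\doteq b_0\big((y+x_\eta)/\tau\big).
\]
Then $a=1$ on $\Gamma$, and $\supp a$ lies in the shell of Step 2 together with a thin shell around $\{|p|=2\}$. On both shells $G\ne0$, so that neither meets $\cS$. On the second shell $B_T$ is invertible, so that its contribution is $O(\lambda^{-\infty})$ by \eqref{eq:grad}.

On the zero set of $\det D_p\Xi$ near the unit sphere, $|p|^2+\eta-1=O(\eta)$. Hence $F=\eta\,\omega_1^2+O(\eta^2)$ there, with all derivatives. Thus $f/\eta$ is $C^2$-close to $\omega_1^2$, up to an additive constant. Moreover, because $v=0$, both $\Gamma$ and $f$ are exactly invariant under the orthogonal maps that fix $x$. The critical set of $f$ therefore consists of two nondegenerate poles and one $(n-2)$-sphere near the equator. On this sphere $f$ is constant, and its transversal second derivative is positive.

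In the integral in \eqref{eq:fold}, the poles contribute $O(\lambda^{-(n-1)/2})$. The sphere has codimension one in $\Gamma$, and contributes $\lambda^{-1/2}$ times a factor whose modulus has a positive limit, since $a\,m>0$ on $\Gamma$. For $n\ge3$ the sphere dominates, and $\frac n2-\frac34-\frac12=\frac{2n-5}4$. All of the objects involved depend smoothly on $(T,x)$, so the asymptotics are locally uniform.

\smallskip\noindent
\emph{Step 5: proof of (iii).} In \eqref{eq:family}, take $\tau>0$ and $g_\tau(x)=g(x)=\kappa\,\varphi(|x|^2)$, where $\varphi$ is smooth and convex, $\varphi(s)=s^2$ for $s\le25$, and $\varphi$ is affine for large $s$. Then $V$ is uniformly convex and satisfies \eqref{eq:ass}. Also,
\[
\Xi(0,p)=\Big(2\kappa\int_0^\pi\sin^2\!s\;\varphi'(|p|^2\sin^2\!s)\,ds-1\Big)\,p .
\]
The scalar factor is nondecreasing in $|p|$ and equals $2$ at $|p|=3$. As $\nabla g$ is globally Lipschitz, \eqref{eq:duhamel} gives, uniformly in $p\in\R^n$,
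\[
\tau^{-1}(X(p)+x_\eta)=\Xi(0,p)+O(\sqrt\eta)+O\big(\tau(1+|p|)\big)
\]
at $(T,x)=(\pi-\tau,x_\eta)$. Changing $(T,x)$ by an amount $d$ changes $X(p)$ by $O(d\,(1+|p|))$. So, for $(T,x)$ in a small neighbourhood, $\tau^{-1}|X(p)+x_\eta|\ge|p|$ whenever $|p|\ge3$. Hence $b\circ X$ is supported in $\{|p|\le3\}$, where $\chi=1$.
\end{proof}

\begin{remark}
For $n=1$ no perturbation is needed. If $X$ is $1$-regular, the trivial bound $|E_\lambda[a_1]|\le C\lambda^{1/2}r^{3/2}$ and \eqref{eq:IE} give the error $O(\lambda^{-1/4+\eps})$ whenever \eqref{eq:nondeg} holds. For fixed $v$, \eqref{eq:nondeg} holds for almost every $(T,x)$, by Sard's theorem for $Y_T$ and because conjugate times along each curve $s\mapsto Y_s(y)$ are isolated. Whether the perturbation can be omitted for $n=2$ is not decided here.\hfill$\square$
\end{remark}

\section*{Appendix}
\appendix

\section{Proofs of Lemmas \ref{lem:horizons}, \ref{lem:L2} and \ref{lem:spikes}}\label{app:A}

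\begin{proof}[Proof of Lemma \ref{lem:horizons}]
Let $A_s(q)$ denote either $B_s(q)$ or $DY_s(q)$, and put $\nu_T(q)\doteq\sum_{0<s<T}\dim\ker A_s(q)$. In both cases $\ddot A=-\nabla^2V\,A$ along the corresponding trajectory. By the initial conditions, $A'\dot A$ is symmetric, and $A$ and $\dot A$ have no common null vector. Hence $\dot A+iA$ is invertible, and the polynomial $c\mapsto\det(\dot A+cA)$ is nonzero. Each point $(s,q)$ therefore lies in the interior of a compact box on which $\dot A+cA$ is invertible for some fixed real $c$. On this box, $Q\doteq A(\dot A+cA)^{-1}$ is symmetric and satisfies
\[
\dot Q=(I-cQ)^2+Q\,\nabla^2V\,Q .
\]
Each ordered eigenvalue $\rho_j$ of $Q$ is Lipschitz in $s$. For almost every $s$, $\dot\rho_j=\ip h{\dot Qh}$ for some corresponding unit eigenvector $h$ \cite[Chapter II, \S\S5--6]{Ka}. Thus $\dot\rho_j=1+O(\rho_j)$, and $\dot\rho_j\ge\frac12$ wherever $|\rho_j|$ is below a fixed constant.

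Within the box, each $\rho_j$ consequently vanishes at most once for given $q$, and passes from negative to positive values there. The number of singular times of $A$ between two nonsingular times, counted with multiplicity, is the decrease in the index of $Q$. This number is at most $n$, it is locally constant in $q$, and it is odd exactly when $\det A$ changes sign. Covering $[0,T]\times\{q\}$ by finitely many boxes, and using $B_s=sI+O(s^2)$, gives the first assertion. It also shows that $\nu_T$ is locally bounded and lower semicontinuous in $q$.

Fix a compact set $K$, and let $m(T)\doteq\int_K\nu_T(q)\,dq$, which is finite and nondecreasing. On each box, $\sigma(A)$ is comparable with $\min_j|\rho_j|$. By compactness, for each $T>0$ there is thus a $C$ with the following property: if $q\in K$, $r$ is small, and $\sigma(A_T(q))\le r$, then $A_s(q)$ is singular for some $s$ with $|s-T|<Cr$. Hence
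\[
|\{q\in K:\sigma(A_T(q))\le r\}|\le m(T+Cr)-m(T-Cr).
\]
By the Vitali covering lemma, the set of $T\le L$ at which
\[
\limsup_{r\to0}\,r^{-\alpha}\big(m(T+r)-m(T-r)\big)>M
\]
has $\cH^\alpha$ measure at most $C_\alpha\,m(L+1)/M$. The upper limit is therefore finite for $\cH^\alpha$-almost every $T$. Exhausting $\R^n$ by countably many compact sets completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:L2}]
The first step, which follows Yomdin's method of polynomial approximation \cite{Yo}, is the bound
\begin{equation}\label{eq:count}
\#\{q\in K:F(q)=y,\ \sigma(DF(q))\ge r\}\le Cr^{-\eps},
\end{equation}
uniformly in $y$ and $r>0$. As $\sigma(DF)$ is bounded on $K$, it suffices to consider small $r$. Cover $K$ by $O(r^{-\eps})$ cubes of side $r^{\eps/n}$, and fix an integer $d\ge3n/\eps$. On the triple of each cube, $F$ differs from a Taylor polynomial $P$ of degree $d$ by $O(r^3)$ in $C^1$.

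Let $q$ be a point of the cube that is counted in \eqref{eq:count}. On a ball of radius $r/C$ around $q$, one has $\|DF-DF(q)\|\le r/4$. So $F$ is injective on this ball, and distinct counted points are at least $r/C$ apart. On the same ball, the map $\tilde q\mapsto\tilde q-DF(q)^{-1}(P(\tilde q)-y)$ has derivative of norm at most $\frac12$, and it moves $q$ by $O(r^2)$. Its fixed point is a nondegenerate solution of $P=y$ within $O(r^2)$ of $q$. Distinct counted points thus give distinct nondegenerate solutions. By B\'ezout's theorem there are at most $d^n$ of these, and \eqref{eq:count} follows.

Now let $K_\rho\doteq\{q\in K:\rho/2<\sigma(DF(q))\le\rho\}$. By \eqref{eq:count}, the Cauchy--Schwarz inequality, and the area formula,
\[
\int\Big(\sum_{q\in K_\rho\cap F^{-1}(y)}|\det DF|^{-1/2}\Big)^2dy\le C\rho^{-\eps}\int\sum_{q\in K_\rho\cap F^{-1}(y)}|\det DF|^{-1}\,dy=C\rho^{-\eps}|K_\rho|\le C\rho^{\alpha-\eps}.
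\]
Taking square roots and summing over $\rho=2^{-j}r$, $j\ge0$, proves the lemma, since $K_\rho$ is empty for large $\rho$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:spikes}]
The idea is that the distribution of the values of $\phi$ is smooth at scale $1/\lambda$, except near a small number of points. It may be assumed that $N\ge1$ and that $\lambda$ is large.

\smallskip\noindent
\emph{Step 1: polynomial approximation.} Put $\delta\doteq\lambda^{-2N}$. Cover $\supp a$ by $O(\lambda^\eps)$ disjoint cubes of side $\lambda^{-\eps/n}$. On each cube, replace $a,\phi,\Delta$ by Taylor polynomials $\tilde a,\tilde\phi,\tilde\Delta$ with errors at most $\delta$. A degree that depends only on $n,\eps,N$ suffices. Where $|\tilde\Delta|\le\delta$, the integrand of $R$ is $O(\delta^{1/2})$, and this part of the cube is discarded. On the remaining part, $\Delta\neq0$.

These remaining parts belong to a single semialgebraic family, whose parameters are the cube, the coefficients of $\tilde\Delta$, and $\delta$. A cylindrical cell decomposition of this family \cite[Chapter 3]{vdD} splits each of them into a bounded number of connected sets, which belong to finitely many semialgebraic families. On each of these sets $\theta$ is constant. After separating the real and imaginary parts of $\tilde a$,
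\begin{equation}\label{eq:approx}
\sup_{|\xi|\le2\lambda}|R(\xi)-\tilde R(\xi)|\le C\lambda^{-N},\qquad\tilde R(\xi)\doteq\sum_j\theta_j\int_{\Omega_j}a_j\,|\Delta_j|^{1/2}e^{i\xi\phi_j}\,dp .
\end{equation}
Here there are $O(\lambda^\eps)$ terms, the $\theta_j$ are bounded constants, and $a_j,\Delta_j,\phi_j$ are real polynomials of bounded degree.

\smallskip\noindent
\emph{Step 2: distribution functions.} The functions
\[
F_j(z)\doteq\int_{\Omega_j\cap\{\phi_j\le z\}}a_j\,|\Delta_j|^{1/2}\,dp
\]
are uniformly bounded, and $\tilde R(\xi)=\sum_j\theta_j\int e^{i\xi z}\,dF_j(z)$. A convergent parametric integral of a semialgebraic function is definable in $\R_{\rm an,exp}$ \cite[Theorem 1.3]{CM}, and this structure is o-minimal \cite{DMM}; these facts are put to a similar use in \cite{BGZZ}. The $F_j$ therefore belong to finitely many definable families that do not depend on $\lambda$.

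Fix an integer $k\ge2$. By the smooth monotonicity theorem and uniform finiteness \cite[Chapters 3 and 7]{vdD}, there are nonempty sets $Z_j\subset\R$ of bounded cardinality such that, on each component of $\R\setminus Z_j$, $F_j$ is $C^k$ and $|F_j^{(l)}|$ is monotone for every $l\le k$. Let $\rho\doteq\dist(z,Z_j)>0$. On an interval of length $\rho/2$ to one side of $z$, one has $|F_j^{(l)}|\ge|F_j^{(l)}(z)|$. The $l$-th difference of $F_j$ over this interval, with step $\rho/(2l)$, is bounded, and it equals $(\rho/(2l))^l$ times a value of $F_j^{(l)}$. Hence
\begin{equation}\label{eq:deriv}
|F_j^{(l)}(z)|\le C\dist(z,Z_j)^{-l},\qquad0\le l\le k .
\end{equation}

\smallskip\noindent
\emph{Step 3: frequency localization.} Take $\chi\in C_c^\infty((\frac12,2))$ with $\chi(1)=1$, and define
\[
g(z)\doteq\frac1{2\pi}\int\chi(\xi/\lambda)\,\tilde R(\xi)\,e^{-i\xi z}\,d\xi,\qquad\varkappa(t)\doteq\frac1{2\pi}\int\chi(\xi)\,e^{-i\xi t}\,d\xi .
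\]
Fourier inversion and Plancherel's theorem give $|\tilde R(\lambda)|\le\|g\|_{L^1}$ and $\|g\|_{L^2}^2\le C\int_{\lambda/2}^{2\lambda}|\tilde R|^2\,d\xi$. Integration by parts gives
\[
g=\sum_j\theta_jg_j,\qquad g_j(z)=\lambda\int\frac{d\varkappa}{dt}(t)\,F_j(z-t/\lambda)\,dt .
\]
The function $d\varkappa/dt$ is Schwartz, and all of its moments vanish. So the Taylor polynomial of $F_j$ at $z$ of degree $k-1$ can be subtracted in the last integral. By \eqref{eq:deriv}, the remainder is $O((|t|/(\lambda\rho))^k)$, with $\rho=\dist(z,Z_j)$. This follows from Taylor's theorem if $|t|/\lambda\le\rho/2$, and term by term otherwise. Thus $|g_j(z)|\le C\lambda\,(\lambda\rho)^{-k}$.

Let $\mathscr U$ be the $\lambda^{\eps-1}$-neighbourhood of $\bigcup_jZ_j$. Then $|\mathscr U|\le C\lambda^{2\eps-1}$, and $\int_{\R\setminus\mathscr U}|g|\le C\lambda^{\eps-\eps(k-1)}\le C\lambda^{-N}$ if $k$ is large. By the Cauchy--Schwarz inequality on $\mathscr U$,
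\[
|\tilde R(\lambda)|^2\le C\lambda^{2\eps-1}\int_{\lambda/2}^{2\lambda}|\tilde R(\xi)|^2\,d\xi+C\lambda^{-2N}.
\]
By \eqref{eq:approx}, the same bound holds for $R$, with last term $C\lambda^{2\eps-2N}$. As $\eps$ and $N$ are arbitrary, the lemma follows.
\end{proof}

\section{Proof of Lemma \ref{lem:phase}}\label{app:B}

\begin{proof}
Let $\rho>0$ be a small constant, depending only on $k$ and the $C_\gamma$. A lattice partition of unity splits $c$ into $O(r^{-k})$ pieces that satisfy derivative bounds of the same form. Each piece is supported in a ball of radius $\rho r$ around a point $\eta_0\in\supp c$, and any fixed dilates of these balls have bounded overlap.

Consider one piece, and choose orthonormal coordinates in which $H\doteq\nabla^2\phi(\eta_0)$ is diagonal. Its diagonal entries $h_j$ satisfy $|h_j|\ge r$. The map
\[
\Theta(\zeta)\doteq(rH)^{-1}\nabla\phi(\eta_0+r\zeta)
\]
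satisfies $D\Theta(0)=I$, and its derivatives of order at least two are uniformly bounded. Hence $\|D\Theta-I\|\le\frac12$ on $\{|\zeta|\le8\sqrt k\rho\}$.

Suppose first that $|\Theta(0)|\ge4\sqrt k\rho$. Then some component satisfies $|\Theta_j|\ge2\rho$ on $\{|\zeta|\le\rho\}$, so that the support of the piece contains no critical point. The derivative of the phase with respect to $\zeta_j$ is $\lambda r^2h_j\Theta_j$. Each integration by parts in $\zeta_j$ therefore gains a factor $(\lambda r^3)^{-1}\le\lambda^{-\delta}$. All such pieces together contribute $O(\lambda^{-\infty})$.

Otherwise, $\zeta\mapsto\zeta-\Theta(\zeta)$ is a contraction of $\{|\zeta|\le8\sqrt k\rho\}$. So $\phi$ has exactly one critical point $\eta_*$ with $|\eta_*-\eta_0|\le8\sqrt k\rho r\le r$, and $H_*\doteq\nabla^2\phi(\eta_*)$ satisfies $\sigma(H_*)\ge r/2$. By Taylor's formula,
\[
\phi(\eta_*+r\zeta)=\phi(\eta_*)+\tfrac12r^2\ip{H_*P(\zeta)\zeta}\zeta,\qquad P(\zeta)\doteq2H_*^{-1}\int_0^1(1-t)\,\nabla^2\phi(\eta_*+tr\zeta)\,dt .
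\]
Here $P(0)=I$, the derivatives of $P$ are uniformly bounded, and $P'H_*=H_*P$. On $\{|\zeta|\le10\sqrt k\rho\}$, the binomial series defines $P^{1/2}$, and $(P^{1/2})'H_*P^{1/2}=H_*P$. Thus $\xi=P(\zeta)^{1/2}\zeta$ is a change of variables with uniform bounds, tangent to the identity at $0$. It transforms the normalized integral of the piece into
\[
\Big(\frac{\lambda r^2}{2\pi}\Big)^{k/2}e^{i\lambda\phi(\eta_*)}\int\tilde c(\xi)\,e^{i\lambda r^2\ip{H_*\xi}\xi/2}\,d\xi ,
\]
where $\tilde c$ lies in a bounded subset of $C_c^\infty(\R^k)$, and $\tilde c(0)$ is the value of the piece at $\eta_*$. By stationary phase for quadratic forms \cite[Lemma 7.7.3]{Ho}, this equals
\[
\frac{e^{i\lambda\phi(\eta_*)+i\pi\sgn(H_*)/4}}{|\det H_*|^{1/2}}\Big(\tilde c(0)+O\big(\|(\lambda r^2H_*)^{-1}\|\big)\Big),\qquad\|(\lambda r^2H_*)^{-1}\|\le\frac2{\lambda r^3}.
\]
Each critical point arises from a bounded number of pieces. Summing over the pieces proves the lemma.
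\end{proof}

\begin{thebibliography}{99}

\bibitem{BDMY} V.~Basco, P.~M. Dower, W.~M. McEneaney, and I.~Yegorov. Exploiting characteristics in stationary action problems. arXiv:2002.08058, 2020.

\bibitem{BGZZ} S.~Basu, S.~Guo, R.~Zhang, and P.~Zorin-Kranich. A stationary set method for estimating oscillatory integrals. arXiv:2103.08844, 2021.

\bibitem{Bl} M.~D. Blair. The Van Vleck formula on Ehrenfest time scales and stationary phase asymptotics for frequency-dependent phases. arXiv:2012.13034, 2020.

\bibitem{CM} R.~Cluckers and D.~J. Miller. Stability under integration of sums of products of real globally subanalytic functions and their logarithms. \emph{Duke Math. J.}, 156:311--348, 2011.

\bibitem{vdD} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{DMM} L.~van den Dries, A.~Macintyre, and D.~Marker. The elementary theory of restricted analytic fields with exponentiation. \emph{Ann. of Math.}, 140:183--205, 1994.

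\bibitem{Du74} J.~J. Duistermaat. Oscillatory integrals, Lagrange immersions and unfolding of singularities. \emph{Comm. Pure Appl. Math.}, 27:207--281, 1974.

\bibitem{Du76} J.~J. Duistermaat. On the Morse index in variational calculus. \emph{Adv. Math.}, 21:173--195, 1976.

\bibitem{Er} A.~Erd\'elyi. \emph{Asymptotic Expansions}. Dover, 1956.

\bibitem{Fu} D.~Fujiwara. A construction of the fundamental solution for the Schr\"odinger equation. \emph{J. Analyse Math.}, 35:41--96, 1979.

\bibitem{Gu} M.~C. Gutzwiller. Phase-integral approximation in momentum space and the bound states of an atom. \emph{J. Math. Phys.}, 8:1979--2000, 1967.

\bibitem{Ho} L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, second edition, 1990.

\bibitem{Ka} T.~Kato. \emph{Perturbation Theory for Linear Operators}. Springer, second edition, 1976.

\bibitem{La} G.~M. Lando. Complexified phase spaces, initial value representations, and the accuracy of semiclassical propagation. arXiv:2006.13902, 2020.

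\bibitem{LS} A.~Laptev and I.~M. Sigal. Global Fourier integral operators and semiclassical asymptotics. \emph{Rev. Math. Phys.}, 12:749--766, 2000.

\bibitem{MF} V.~P. Maslov and M.~V. Fedoriuk. \emph{Semi-Classical Approximation in Quantum Mechanics}. Reidel, 1981.

\bibitem{MD15} W.~M. McEneaney and P.~M. Dower. The principle of least action and fundamental solutions of mass-spring and $N$-body two-point boundary value problems. \emph{SIAM J. Control Optim.}, 53:2898--2933, 2015.

\bibitem{MD17} W.~M. McEneaney and P.~M. Dower. Staticization, its dynamic program and solution propagation. \emph{Automatica}, 81:56--67, 2017.

\bibitem{Mi70} W.~H. Miller. Classical $S$ matrix: numerical application to inelastic collisions. \emph{J. Chem. Phys.}, 53:3578--3587, 1970.

\bibitem{Mi01} W.~H. Miller. The semiclassical initial value representation: a potentially practical way for adding quantum effects to classical molecular dynamics simulations. \emph{J. Phys. Chem. A}, 105:2942--2955, 2001.

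\bibitem{Ro} D.~Robert. On the Herman--Kluk semiclassical approximation. \emph{Rev. Math. Phys.}, 22:1123--1145, 2010.

\bibitem{SMM} C.~Sparber, P.~A. Markowich, and N.~J. Mauser. Wigner functions versus WKB-methods in multivalued geometrical optics. \emph{Asymptot. Anal.}, 33:153--187, 2003.

\bibitem{SR} T.~Swart and V.~Rousse. A mathematical justification for the Herman--Kluk propagator. \emph{Comm. Math. Phys.}, 286:725--750, 2009.

\bibitem{VV} J.~H. Van Vleck. The correspondence principle in the statistical interpretation of quantum mechanics. \emph{Proc. Natl. Acad. Sci. USA}, 14:178--188, 1928.

\bibitem{Yo} Y.~Yomdin. A quantitative version of the Kupka--Smale theorem. \emph{Ergodic Theory Dynam. Systems}, 5:449--472, 1985.

\end{thebibliography}

\end{document}
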